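# THE COST OF PENALIZING THE CONSTRAINT IN FINDING THE MINIMUM-NORM SOLUTION OF THE SPLIT FEASIBILITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract:** The minimum-norm solution of a consistent split feasibility problem (SFP) can be approached by Xu's Tikhonov regularization, which keeps the constraint $x\in C$, or by that of Qu and Liu, which penalizes it. For each nonzero matrix $A$ with at least four columns, we determine all pairs $(p,q)\in(0,1]^2$ that occur as the convergence orders of the two regularizations. If $A$ has rank one or $AA^T$ is a multiple of the identity, they are the pairs with $p=q$ or $p,q\ge 1/2$. For every other matrix they are the pairs with $p/2\le q\le 2p$. In the latter case, given at least five columns and $0<p<1$, we construct an SFP on which Xu's algorithm attains the error $O(k^{-p})$. On this SFP the gradient algorithm of Qu and Liu, started outside one hyperplane, cannot attain $o(k^{-p/2})$ with any regularization parameters decreasing to zero and any step sizes in the standard range.

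**Key words:** *split feasibility problem, minimum-norm solution, Tikhonov regularization, convergence order, lower bound*

**Mathematics Subject Classification:** *90C25, 65J20, 65K05*

---

## 1 Introduction

Given nonempty closed convex sets $C\subset\Re^N$ and $Q\subset\Re^M$ and a matrix $A\in\Re^{M\times N}$, the split feasibility problem (SFP) asks for a point $x$ such that

$$x\in C\quad\text{and}\quad Ax\in Q. \tag{1.1}$$

The model is due to Censor and Elfving [6], and its applications include radiation therapy planning [5]. Its standard solver is Byrne's CQ algorithm [3]. When $Q=\{b\}$, it becomes the constrained linear equation

$$Ax=b,\quad x\in C. \tag{1.2}$$

Two Tikhonov regularizations have been proposed for selecting the solution $\tilde x$ of least norm. Xu [11] and Wang and Xu [10] use the minimizer $y_\alpha$ of

$$\min_{x\in C}\ \frac12\|(I-P_Q)Ax\|^2+\frac12\alpha\|x\|^2; \tag{1.3}$$

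see also [4]. Qu and Liu [8] move the constraint into the objective and use the minimizer $x_\alpha$ of

$$\min_{x\in\Re^N}\ f_\alpha(x)=\frac12\|(I-P_C)x\|^2+\frac12\|(I-P_Q)Ax\|^2+\frac12\alpha\|x\|^2. \tag{1.4}$$

They prove that $x_\alpha\to\tilde x$ as $\alpha\to0$, and that a gradient algorithm for (1.4) converges to $\tilde x$. These conclusions parallel those known for (1.3). It is natural to ask whether they can be strengthened to say that (1.4) also converges as fast as (1.3).

Earlier quantitative results concern one method at a time. For (1.2), Neubauer [7] obtained $\|y_\alpha-\tilde x\|=O(\sqrt\alpha)$ under a projected source condition. Barros et al. [1] recently derived rates for Halpern iterations under Hölder error bounds. On the negative side, Bolte and Pauwels [2], extending an example of Torralba, found a smooth convex function whose Tikhonov path has infinite length. We are not aware of an earlier comparison of the rates of (1.3) and (1.4) on the same problem.

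In this paper we make that comparison, with no source condition or error bound. Let $p$ and $q$ be the convergence orders of $y_\alpha$ and $x_\alpha$. Call a nonzero matrix $A$ *exceptional* if it has rank one or $AA^T$ is a multiple of the identity. For $N\ge4$ and fixed $A\ne0$, the pairs $(p,q)\in(0,1]^2$ that occur as $C$ and $Q$ vary are exactly those satisfying

$$\begin{cases}p=q\ \text{ or }\ \min\{p,q\}\ge\frac12, & \text{if } A \text{ is exceptional},\\[2pt] \frac12p\le q\le2p, & \text{otherwise}.\end{cases} \tag{1.5}$$

Thus penalization can halve the order or double it, and these factors are extreme. For a matrix that is not exceptional, the loss cannot be repaired by a larger constant penalty weight. To keep a rate $O(\alpha^p)$ with $0<p<1$ on all problems, the weight must grow at least like $\alpha^{-p/2}$, and this growth is enough. For $N\ge5$ we also show that the loss persists for the gradient algorithm throughout a wide class of parameters.

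Section 2 collects optimality conditions and a method for building problems whose regularized solutions are known. Section 3 proves (1.5), and Section 4 treats the algorithms. Some conclusions are drawn in Section 5.

## 2 Preliminaries

We assume throughout that $A\neq0$ and that (1.1) has a solution. We write $N_\Omega(c)$ for the normal cone of a closed convex set $\Omega$ at $c$. Recall that $c=P_\Omega x$ if and only if $c\in\Omega$ and $x-c\in N_\Omega(c)$. The operator $N_\Omega$ is monotone, and $I-P_\Omega$ is monotone and nonexpansive. The function

$$g(x)=\tfrac12\|(I-P_Q)Ax\|^2$$

is convex, with gradient $A^T(I-P_Q)Ax$.

For $0<\theta\le1$, let $x_{\alpha,\theta}$ minimize

$$\frac1{2\theta}\|(I-P_C)x\|^2+g(x)+\frac12\alpha\|x\|^2,$$

and put $x_{\alpha,0}=y_\alpha$. Then $x_{\alpha,1}=x_\alpha$, and $1/\theta$ is the penalty weight.

The letter $K$ denotes positive constants that may depend on the problem, but not on $\alpha$ or $\theta$. We write $U\asymp V$ if $K^{-1}V\le U\le KV$ for all small $\alpha$ (or all large $k$).

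**Lemma 2.1.** *Let $\alpha>0$, $0\le\theta\le1$ and $x\in\Re^N$. Put*

$$v=\alpha^{-1}(I-P_Q)Ax,\qquad u=-x-A^Tv,\qquad c=x-\theta\alpha u. \tag{2.1}$$

*Then $x=x_{\alpha,\theta}$ if and only if $c\in C$ and $u\in N_C(c)$. In that case*

$$\|x\|\le\|\tilde x\|,\qquad \alpha\|u\|^2\le K(\alpha+\|x-\tilde x\|). \tag{2.2}$$

*Moreover, $x_{\alpha,\theta}$ is locally Lipschitz in $\alpha>0$.*

*Proof.* For $\theta>0$, the gradient of the objective vanishes exactly when $x-P_Cx=\theta\alpha u$, that is, when $c=P_Cx$. For $\theta=0$, the stated condition is the optimality condition of (1.3).

Now let $x=x_{\alpha,\theta}$. As in [8, Theorem 2.10], the relations $u\in N_C(c)$ and $v\in N_Q(Ax-\alpha v)$ give

$$\langle u,x-\tilde x\rangle\ge0,\qquad \langle v,Ax-A\tilde x\rangle\ge\alpha\|v\|^2.$$

Adding them, we get $\alpha\|v\|^2\le\langle x,\tilde x-x\rangle$. Hence $\|x\|\le\|\tilde x\|$ and $\alpha\|v\|^2\le\|\tilde x\|\|x-\tilde x\|$, and (2.2) follows.

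Finally, $-\alpha x_{\alpha,\theta}$ is a subgradient at $x_{\alpha,\theta}$ of a convex function that does not depend on $\alpha$. Monotonicity of its subdifferential yields $\alpha\|x_{\alpha,\theta}-x_{\beta,\theta}\|\le|\alpha-\beta|\|\tilde x\|$. □

**Definition 2.2.** For fixed $\theta$, the *order* of the path $\alpha\mapsto x_{\alpha,\theta}$ is

$$\sup\{s\in[0,1]:\ \|x_{\alpha,\theta}-\tilde x\|=O(\alpha^s)\text{ as }\alpha\to0\}.$$

A path of order $s$ is *regular* if $\|x_{\alpha,\theta}-\tilde x\|\asymp\alpha^s$ and $\|dx_{\alpha,\theta}/d\alpha\|\le K\alpha^{s-1}$ for almost all small $\alpha$.

**Remark 2.3.** Convergence faster than order one occurs only in trivial cases. If $\|x_\alpha-\tilde x\|=o(\alpha)$, then $u,v\to0$ in (2.1), so $\tilde x=0$. If $\|y_\alpha-\tilde x\|=o(\alpha)$, then $v\to0$, so $\tilde x=P_C0$ and $y_\alpha\equiv\tilde x$.

Our examples are built from two concave functions on a short interval $J$:

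$$\varphi(t)=t^\kappa/\kappa,\qquad J=(0,\varepsilon),\quad 0<\kappa<1; \tag{2.3}$$

$$\varphi(t)=t-\int_0^{|t|}\frac{d\tau}{\ln(1/\tau)},\qquad J=(-\varepsilon,\varepsilon). \tag{2.4}$$

Here $\varepsilon<e^{-2}$. In both cases $\varphi'$ is locally absolutely continuous on $J$, and $\varphi''=-h^2$ away from $0$, where respectively

$$h(t)=\sqrt{1-\kappa}\,t^{\kappa/2-1},\qquad h(t)=\frac1{\sqrt{|t|}\,\ln(1/|t|)}.$$

Let $\rho=\kappa/2$ in the first case and $\rho=1/2$ in the second. As functions of $|t|$, $h(t)$ is nonincreasing and $|t|^{1-\rho}h(t)$ is nondecreasing. Put $H(t)=\int_0^th(\tau)\,d\tau$.

**Lemma 2.4.** *For all $t,t'\in J$,*

$$\varphi(t)+\varphi'(t)(t'-t)-\varphi(t')\ge\frac{\rho^2}8\big(H(t')-H(t)\big)^2.$$

*Proof.* Let $t\ne t'$ and $T=\max\{|t|,|t'|\}$. The left side equals $\int_t^{t'}(t'-\tau)h(\tau)^2d\tau$, which is at least $\frac12h(T)^2(t'-t)^2$.

Between $t$ and $t'$ we have $h(\tau)\le h(T)(T/|\tau|)^{1-\rho}$. If $tt'\ge0$, the mean of $(T/|\tau|)^{1-\rho}$ over this interval is at most its mean over $[0,T]$, which is $1/\rho$. If $tt'<0$, the interval has length at least $T$ and the integral is at most $2T/\rho$. In either case $|H(t')-H(t)|\le\frac2\rho h(T)|t'-t|$. The two estimates give the result. □

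We now describe the construction. Let $m\in\{1,2\}$ and $N\ge m+2$. Suppose that $n_1,\dots,n_m\in\Re^M$ are orthonormal and that the vectors $A^Tn_i$ are nonzero and mutually orthogonal. Put $b_i=\|A^Tn_i\|^2$. Choose orthonormal coordinates in $\Re^N$ whose first $m$ axes point along the vectors $A^Tn_i$, and write

$$x=(\xi,w,\eta)\in\Re^m\times\Re^2\times\Re^{N-m-2}.$$

For a real number $a$, define the affine subspace

$$Q=\{y:\ \langle n_i,y\rangle=a\sqrt{b_i},\ i\le m\},\qquad\text{so that}\qquad g(x)=\frac12\sum_{i=1}^mb_i(\xi_i-a)^2. \tag{2.5}$$

For $z\in J^m$ put

$$\Phi(z)=\sum_i\varphi(z_i),\qquad R(z)=\sqrt{1-2\Phi(z)},\qquad \zeta(z)=(H(z_1),\dots,H(z_m)),$$

and let $\ell=\rho/6$. Both $\varphi(t)$ and $\varphi'(t)/h(t)$ tend to $0$ with $t$. We take $\varepsilon$ so small that $\frac12\le R\le2$ and $|\partial_iR(z)|\le\frac\ell2h(z_i)$. Then

$$|R(z')-R(z)|\le\ell\|\zeta(z')-\zeta(z)\|. \tag{2.6}$$

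Let $\psi:J^m\to\Re$ be any function such that

$$|\psi(z')-\psi(z)|\le\ell\|\zeta(z')-\zeta(z)\|,\qquad \lim_{z\to0}\psi(z)=0. \tag{2.7}$$

With $W(z)=R(z)(\cos\psi(z),\sin\psi(z))$ and $\mathbf 1=(1,\dots,1)\in\Re^m$, define

$$C=\overline{\operatorname{conv}}\,\{(a\mathbf 1+z,W(z)):z\in J^m\}\times\Re^{N-m-2}. \tag{2.8}$$

Taking the convex hull of points with prescribed normals is a familiar interpolation device; see [9]. The useful feature of (2.8) is that the angle $\psi$ does not enter the equations that determine the paths.

**Proposition 2.5.** *The SFP given by (2.5) and (2.8) has the solution $x^*=(a\mathbf 1,(1,0),0)$. If $z\in J^m$ satisfies*

$$a+\Big(1+\frac{b_i}\alpha\Big)z_i=\Big(1+\frac{\theta b_i}{1+\theta\alpha}\Big)\varphi'(z_i),\qquad i\le m, \tag{2.9}$$

*then $x_{\alpha,\theta}=(\xi,w,0)$, where*

$$\xi_i=a+\frac{z_i-\theta\alpha a}{1+\theta(b_i+\alpha)},\qquad w=\frac{W(z)}{1+\theta\alpha}. \tag{2.10}$$

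*If such solutions $z$ exist for small $\alpha$ and tend to $0$ with $\alpha$, then $\tilde x=x^*$ and*

$$\|x_{\alpha,\theta}-\tilde x\|\asymp\|z-\theta\alpha a\mathbf 1\|+|1+\theta\alpha-R(z)|+|\psi(z)|. \tag{2.11}$$

*Proof.* Let $c(z)=(a\mathbf 1+z,W(z),0)$. Then $x^*=\lim_{z\to0}c(z)\in C$ and $g(x^*)=0$, so $x^*$ is a solution.

By (2.6) and (2.7), $\|W(z')-W(z)\|\le3\ell\|\zeta(z')-\zeta(z)\|$. Since $\frac92\ell^2=\rho^2/8$, Lemma 2.4 gives

$$\begin{aligned}\langle W(z),W(z')-W(z)\rangle&=\Phi(z)-\Phi(z')-\tfrac12\|W(z')-W(z)\|^2\\&\ge-\langle\nabla\Phi(z),z'-z\rangle\end{aligned}$$

for all $z'\in J^m$. Therefore

$$u:=-\frac{(\nabla\Phi(z),W(z),0)}{1+\theta\alpha}\in N_C(c(z)).$$

Equation (2.9) can be written as

$$-u_i=\frac{a+(1+b_i/\alpha)z_i}{1+\theta(b_i+\alpha)},\qquad i\le m.$$

Substitution shows that $x=c(z)+\theta\alpha u$ has the coordinates (2.10), and that $\xi_i+b_i(\xi_i-a)/\alpha=-u_i$. Thus $u=-x-\nabla g(x)/\alpha$, and Lemma 2.1 gives $x=x_{\alpha,\theta}$.

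If $z\to0$, then $x_{\alpha,\theta}\to x^*$. By (2.2), $\|x^*\|\le\|\tilde x\|$, so $x^*=\tilde x$. Finally, (2.11) follows from (2.10) and the identity

$$\|w-(1,0)\|^2=(1-\|w\|)^2+4\|w\|\sin^2(\psi(z)/2).\qquad\square$$

## 3 Regularized solutions and their convergence orders

We first bound the distance between the paths. These estimates hold for all $M$ and $N$.

**Theorem 3.1.** (1) *For $0<\alpha\le1$ and $0<\theta\le1$,*

$$\|x_{\alpha,\theta}-y_\alpha\|\le K\theta\Big(\alpha+\min\{\|x_{\alpha,\theta}-\tilde x\|,\|y_\alpha-\tilde x\|\}\Big)^{1/2}.$$

(2) *Let $A$ be exceptional. If either of the numbers $\alpha,\beta$ is given in $(0,1]$, the other can be chosen so that*

$$\alpha\le\beta\le(1+\|A\|^2)\alpha\quad\text{and}\quad\|x_\alpha-y_\beta\|\le K\sqrt\alpha.$$

*Proof.* Let $u,v$ be associated with $x=x_{\alpha,\theta}$ by (2.1), and let $u',v'$ be associated in the same way with $y=y_\beta$. Put $e=x-y$, $\delta=v-v'$ and $\mu=\|A\|^2$. Then $u-u'=-e-A^T\delta$.

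Monotonicity of $N_C$ gives $\langle u-u',e-\theta\alpha u\rangle\ge0$, that is,

$$\|e\|^2+\langle\delta,Ae\rangle\le\theta\alpha\langle u'-u,u\rangle=\theta\alpha\langle e+A^T\delta,u\rangle. \tag{3.1}$$

Monotonicity of $N_Q$ gives

$$\langle\delta,Ae\rangle\ge\langle\delta,\alpha v-\beta v'\rangle=\beta\|\delta\|^2-(\beta-\alpha)\langle\delta,v\rangle. \tag{3.2}$$

(1) Take $\beta=\alpha$. The left side of (3.1) is then nonnegative, so $\|u\|\le\|u'\|$. By the Cauchy–Schwarz inequality,

$$\|e\|^2+\alpha\|\delta\|^2\le\theta\alpha\|u\|\,(1+\mu/\alpha)^{1/2}\big(\|e\|^2+\alpha\|\delta\|^2\big)^{1/2}.$$

Hence $\|e\|\le\theta(\alpha+\mu)^{1/2}\sqrt\alpha\,\min\{\|u\|,\|u'\|\}$. It remains to apply (2.2) to $u$ and to $u'$.

(2) Take $\theta=1$. We claim that the free parameter can be chosen in the stated range so that

$$\langle\delta,Ae\rangle+\alpha\langle A^T\delta,A^Tv\rangle\ge\frac\alpha\mu\|A^T\delta\|^2. \tag{3.3}$$

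If $AA^T=\mu I$, this follows from (3.2) with $\beta=(1+\mu)\alpha$.

Suppose instead that $A=nd^T$, where $\|n\|=1$ and $\|d\|^2=\mu$. With $r=\langle n,v\rangle$ and $r'=\langle n,v'\rangle$, inequality (3.3) reads

$$(r-r')\big(\langle d,e\rangle+\alpha\mu r\big)\ge\alpha(r-r')^2. \tag{3.4}$$

The function $t\mapsto\langle n,(I-P_Q)(tn)\rangle$ is nondecreasing and 1-Lipschitz. Its values at $\langle d,x\rangle$ and $\langle d,y\rangle$ are $\alpha r$ and $\beta r'$. Consequently,

$$\alpha r-\beta r'>0\quad\Longrightarrow\quad\langle d,e\rangle\ge\alpha r-\beta r'. \tag{3.5}$$

If $r=r'$ for some value of the free parameter in its range, then (3.4) holds there. Otherwise $r-r'$ has constant sign on that range, by continuity. Replacing $(n,d)$ by $(-n,-d)$ if necessary, we may assume that $r>r'$ throughout.

Consider first $\beta=\alpha$. If $r\ge0$ there, then (3.5) gives (3.4). Consider next $\beta=(1+\mu)\alpha$. If $r\le0$ there, then

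$$\alpha r-\beta r'=\beta(r-r')-\alpha\mu r>0,$$

and (3.5) again gives (3.4). In the remaining case $r$ changes sign, so it vanishes at an intermediate value. At that value $r'<0$, and (3.5) gives $\langle d,e\rangle\ge-\beta r'\ge\alpha(r-r')$. This proves the claim.

Now insert $u=-x-A^Tv$ into the term $\langle A^T\delta,u\rangle$ of (3.1), and use (3.3). We obtain

$$\|e\|^2+\frac\alpha\mu\|A^T\delta\|^2\le\alpha\|u\|\|e\|+\alpha\|x\|\|A^T\delta\|.$$

The Cauchy–Schwarz inequality yields $\|e\|^2\le\alpha(\alpha\|u\|^2+\mu\|x\|^2)$, which is at most $K\alpha$ by (2.2). □

The next theorem shows that part (1) is sharp for every matrix that is not exceptional. It also shows that the values of $\theta$ giving the faster rate can form any prescribed nonempty closed set.

**Theorem 3.2.** *Let $N\ge4$, and suppose that $A$ is not exceptional. Let $0<s<1$ and $1\le\nu\le2$, and let $F\subset[0,1]$ be nonempty and closed. There is a consistent SFP with matrix $A$ and affine $Q$ such that, uniformly in $\theta\in[0,1]$,*

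$$\|x_{\alpha,\theta}-\tilde x\|\asymp\alpha^s+\operatorname{dist}(\theta,F)^\nu\alpha^{\nu s/2}. \tag{3.6}$$

*For each fixed $\theta$ the path is regular.*

*Proof.* We use the construction of Section 2 with $m=2$ and $b_1\ne b_2$. If $AA^T$ has two distinct positive eigenvalues, let $n_1,n_2$ be corresponding unit eigenvectors. Otherwise, since $A$ is not exceptional, $AA^T$ has orthonormal eigenvectors $e_1,e_2,e_0$ with eigenvalues $\mu,\mu,0$, where $\mu>0$. Then $n_1=e_1$ and $n_2=(e_2+e_0)/\sqrt2$ give $b_1=\mu$ and $b_2=\mu/2$.

Take $a=0$ and the function (2.3) with $\kappa=2s/(1+s)$. For $0<\alpha\le1$ put

$$B_i(\alpha,\theta)=\frac\alpha{b_i+\alpha}\Big(1+\frac{\theta b_i}{1+\theta\alpha}\Big),\qquad Z_i(\alpha,\theta)=\frac{2\sqrt{1-\kappa}}\kappa B_i(\alpha,\theta)^{s/2}.$$

The ratio $B_i/\alpha$ lies between two positive constants. For small $\alpha$, equation (2.9) has the solution $z_i=B_i^{(1+s)/2}\in J$. At this solution,

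$$\zeta(z)=Z(\alpha,\theta),\qquad z_i\asymp\alpha^{(1+s)/2},\qquad 1-R(z)\asymp\alpha^s.$$

For any $\psi$ satisfying (2.7), formula (2.11) therefore becomes

$$\|x_{\alpha,\theta}-\tilde x\|\asymp\alpha^s+|\psi(z)|, \tag{3.7}$$

uniformly in $\theta$.

Let $\Gamma=\{Z(\beta,\theta'):0<\beta\le1,\ \theta'\in F\}$ and $D=\operatorname{dist}(\theta,F)$. We show that

$$(K^{-1}D-K\alpha)\,\alpha^{s/2}\le\operatorname{dist}(Z(\alpha,\theta),\Gamma)\le KD\alpha^{s/2}. \tag{3.8}$$

The upper bound follows from $|\partial Z_i/\partial\theta|\le K\alpha^{s/2}$.

For the lower bound, take any point $Z(\beta,\theta')\in\Gamma$. If its distance from $Z(\alpha,\theta)$ is at least $\frac12\|Z(\alpha,\theta)\|$, the bound holds because $D\le1$. Otherwise $\beta\asymp\alpha$. Consider

$$\chi(Z)=\frac2s\ln\frac{Z_1}{Z_2}+\ln\frac{b_1}{b_2},\qquad\text{for which}\qquad\chi(Z(\alpha,\theta))=\ln\frac{1+\theta b_1}{1+\theta b_2}+O(\alpha).$$

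The last logarithm has $\theta$-derivative $(b_1-b_2)/((1+\theta b_1)(1+\theta b_2))$, which is bounded away from zero. So the values of $\chi$ at the two points differ by at least $K^{-1}D-K\alpha$. On the segment joining them, $\|\nabla\chi\|\le K\alpha^{-s/2}$. This proves (3.8).

Now choose

$$\psi(z)=\frac\ell\nu\min\{1,\operatorname{dist}(\zeta(z),\Gamma)\}^\nu.$$

This function satisfies (2.7), because $\nu\ge1$ and $0\in\overline\Gamma$. If $D$ exceeds a sufficiently large constant times $\alpha$, then (3.8) gives $\psi(z)\asymp D^\nu\alpha^{\nu s/2}$. Otherwise both of these quantities are $O(\alpha^s)$. Together with (3.7), this proves (3.6).

It remains to check regularity. Fix $\theta$, and let a dot denote $\alpha\,d/d\alpha$. The explicit formulas give $\dot z_i=O(z_i)$, $\dot R=O(\alpha^s)$ and $\dot Z=O(\alpha^{s/2})$. If $\theta\in F$, then $\psi$ vanishes along the path. If $\theta\notin F$, then (3.8) gives $\dot\psi=O(\alpha^{\nu s/2})$ almost everywhere. Regularity now follows from (2.10). □

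The following examples are available for every nonzero matrix.

**Proposition 3.3.** *Let $N\ge3$. Suppose that $0<p=q<1$, or that $p,q\in[\frac12,1]$. There is a consistent SFP with matrix $A$ and affine $Q$ for which $y_\alpha$ has order $p$ and $x_\alpha$ has order $q$. Both paths are regular if $\min\{p,q\}\ne\frac12$.*

*Proof.* Take $m=1$ and any unit vector $n_1$ with $A^Tn_1\ne0$. Write $b=b_1$.

If $p=q<1$, take $a=0$, $\psi=0$ and the function (2.3) with $\kappa=2p/(1+p)$. The derivation of (3.7) and the regularity argument above apply with $s=p$.

If $p,q\in[\frac12,1]$, take $a=1+b/2$ and the function (2.4). Put

$$\omega_s(t)=t^s\quad(s>\tfrac12),\qquad\omega_{1/2}(t)=\frac{\sqrt t}{\ln(1/t)},\qquad\omega_s(0)=0.$$

For small $t>0$ we have $0\le\omega_s'(t)\le h(t)$. Hence, for small $\varepsilon$, condition (2.7) holds for

$$\psi(z)=\begin{cases}\ell\,\omega_p(|z|),&z\le0,\\ \ell\,\omega_q(z),&z\ge0.\end{cases}$$

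Let $\theta\in\{0,1\}$. The left side of (2.9) minus the right side is continuous and strictly increasing in $z$. At $z=\pm\alpha$ it tends to $b(\frac12\pm1-\theta)$ as $\alpha\to0$. So (2.9) has a unique root for small $\alpha$, and $|z|<\alpha$. Passing to the limit in (2.9), we find

$$z/\alpha\to\theta-\tfrac12.$$

Thus $z$ is negative along $y_\alpha$ and positive along $x_\alpha$. The first two terms of (2.11) are $O(\alpha)$, and therefore

$$\|y_\alpha-\tilde x\|\asymp\omega_p(\alpha),\qquad\|x_\alpha-\tilde x\|\asymp\omega_q(\alpha).$$

The orders are $p$ and $q$.

With $\tau(\alpha)=1+\theta b/(1+\theta\alpha)$, implicit differentiation of (2.9) gives

$$\Big(1+\frac b\alpha+\tau h(z)^2\Big)\frac{dz}{d\alpha}=\frac{bz}{\alpha^2}+\tau'(\alpha)\varphi'(z).$$

So $dz/d\alpha=O(1)$. By (2.10), both paths are regular when $p,q>\frac12$. □

We can now prove the classification.

**Theorem 3.4.** *Let $N\ge4$, $A\ne0$ and $p,q\in(0,1]$. There is a consistent SFP with matrix $A$ for which $y_\alpha$ has order $p$ and $x_\alpha$ has order $q$ if and only if (1.5) holds. In that case $Q$ can be taken affine. If also $\min\{p,q\}\ne\frac12$, both paths can be taken regular.*

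*Proof.* Suppose that the orders are $p$ and $q$. By Theorem 3.1(1), if one path has error $O(\alpha^s)$ with $s\le1$, the other has error $O(\alpha^{s/2})$. Hence $q\ge p/2$ and $p\ge q/2$. If $A$ is exceptional, Theorem 3.1(2) gives $q\ge\min\{p,\frac12\}$ and $p\ge\min\{q,\frac12\}$. Then either $p=q$ or both are at least $\frac12$.

Conversely, Proposition 3.3 supplies all pairs with $p=q$ or $\min\{p,q\}\ge\frac12$. For any other pair satisfying (1.5), the matrix is not exceptional and

$$s:=\max\{p,q\}\le2\min\{p,q\}<1.$$

Apply Theorem 3.2 with $\nu=2\min\{p,q\}/s$, taking $F=\{0\}$ if $p>q$ and $F=\{1\}$ if $q>p$. □

**Corollary 3.5.** *Let $N\ge4$ and $0<p<1$, and suppose that $A$ is not exceptional. Let $\theta(\alpha)\in(0,1]$. The implication*

$$\|y_\alpha-\tilde x\|=O(\alpha^p)\quad\Longrightarrow\quad\|x_{\alpha,\theta(\alpha)}-\tilde x\|=O(\alpha^p)$$

*holds for every consistent SFP with matrix $A$ if and only if $\theta(\alpha)=O(\alpha^{p/2})$.*

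*Proof.* Under the left-hand condition, Theorem 3.1(1) bounds the penalized error by $K(\alpha^p+\theta\alpha^{p/2})$. Theorem 3.2 with $s=p$, $\nu=1$ and $F=\{0\}$ gives one problem that attains this bound, up to a constant factor, for all $\theta$ at once. □

**Remark 3.6.** If $M=2$, the set $Q$ in Theorem 3.2 is a single point. So the order can be halved or doubled already for (1.2), with two equations in four unknowns.

## 4 Gradient algorithm and its convergence rate

In this section we compare the iterations attached to (1.4) and (1.3).

**Algorithm 4.1** ([8]). From $x^0\in\Re^N$, compute

$$x^{k+1}=x^k-\gamma_k\nabla f_{\alpha_k}(x^k).$$

**Algorithm 4.2** ([11]). From $y^0\in\Re^N$, compute

$$y^{k+1}=P_C\big(y^k-\gamma_k(\nabla g(y^k)+\alpha_ky^k)\big).$$

Let $L=1+\|A\|^2$ for the first algorithm and $L=\|A\|^2$ for the second. In each case $L$ is a Lipschitz constant for the unregularized gradient. Put $\lambda_k=\alpha_k\gamma_k$. We consider positive $\alpha_k$ and steps in the standard range

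$$0<\gamma_k\le\frac2{L+2\alpha_k}. \tag{4.1}$$

Then $\lambda_k<1$ and $\gamma_k/(1-\lambda_k)\le2/L$. An unregularized gradient step of size at most $2/L$ is nonexpansive, so the $k$th iteration map is a contraction with factor $1-\lambda_k$. Its fixed point is $x_{\alpha_k}$ or $y_{\alpha_k}$, respectively. Thus

$$\|x^{k+1}-x_{\alpha_k}\|\le(1-\lambda_k)\|x^k-x_{\alpha_k}\|, \tag{4.2}$$

and the same holds with $y$ in place of $x$.

One choice satisfying (4.1) is

$$\gamma_k=\frac1{2L},\qquad\alpha_k=\frac{4L}{k+4},\qquad\text{for which}\quad\lambda_k=\frac2{k+4}. \tag{4.3}$$

The hypotheses of [8, Theorem 3.3] also imply (4.1) for both algorithms. They are

$$\begin{gathered}0<\gamma_k<\frac{\alpha_k}{(1+\|A\|^2+\alpha_k)^2},\qquad\alpha_k,\gamma_k\to0,\qquad\sum_k\lambda_k=\infty,\\ |\gamma_{k+1}-\gamma_k|+\gamma_k|\alpha_{k+1}-\alpha_k|=o(\lambda_{k+1}^2).\end{gathered} \tag{4.4}$$

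We need two standard facts about sequences.

**Lemma 4.3.** *Let $D_k\ge0$.*

(1) *If $D_{k+1}\le(1-\frac2{k+4})D_k+O(k^{-1-s})$ with $0<s\le1$, then $D_k=O(k^{-s})$.*

(2) *If $D_{k+1}\le(1-\sigma_k)D_k+o(\sigma_k)$ with $\sigma_k\in(0,1]$ and $\sum\sigma_k=\infty$, then $D_k\to0$.*

*Proof.* For (1), multiply by $(k+3)(k+4)$ and sum. Part (2) is contained in [8, Lemma 3.2]. □

We first give a guarantee for Algorithm 4.1 in terms of Xu's path.

**Theorem 4.4.** *Suppose that a consistent SFP satisfies $\|y_\alpha-\tilde x\|=O(\alpha^p)$ with $0<p\le1$. Then Algorithm 4.1 with the parameters (4.3) satisfies $\|x^k-\tilde x\|=O(k^{-p/2})$ from every starting point.*

*Proof.* Let $u',v'$ be associated with $y=y_\alpha$ by (2.1). For every $x$ we have $\langle u',x-y\rangle\le\|u'\|\|(I-P_C)x\|$. Using this and convexity, we get

$$\begin{aligned}\tfrac12\|(I-P_C)x\|^2&\ge\alpha\langle u',x-y\rangle-\tfrac12\alpha^2\|u'\|^2,\\ g(x)&\ge\alpha\langle A^Tv',x-y\rangle,\\ \tfrac12\alpha\|x\|^2&\ge\tfrac12\alpha\|y\|^2+\alpha\langle y,x-y\rangle.\end{aligned}$$

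The inner products cancel when these inequalities are added. By (2.2), for all $x$ and all small $\alpha$,

$$f_\alpha(\tilde x)-f_\alpha(x)\le\tfrac12\alpha\big(\|\tilde x\|^2-\|y\|^2+\alpha\|u'\|^2\big)\le K\alpha^{1+p}. \tag{4.5}$$

Since $\gamma_k\le1/(L+\alpha_k)$, the descent lemma gives

$$\gamma_k\|\nabla f_{\alpha_k}(x^k)\|^2\le2\big(f_{\alpha_k}(x^k)-f_{\alpha_k}(x^{k+1})\big).$$

Expanding $\|x^{k+1}-\tilde x\|^2$ and using the $\alpha_k$-strong convexity of $f_{\alpha_k}$, we obtain

$$\|x^{k+1}-\tilde x\|^2\le(1-\lambda_k)\|x^k-\tilde x\|^2+2\gamma_k\big(f_{\alpha_k}(\tilde x)-f_{\alpha_k}(x^{k+1})\big).$$

The result follows from (4.5) and Lemma 4.3(1). □

Next we determine the best rates of both algorithms on the examples of Section 3.

**Theorem 4.5.** *Let $N\ge5$ and $A\ne0$. Let $p,q\in(0,1]$ satisfy (1.5), with $\min\{p,q\}\ne\frac12$. There are a consistent SFP with matrix $A$ and a hyperplane $\Pi\subset\Re^N$ such that $\|y_\alpha-\tilde x\|\asymp\alpha^p$, $\|x_\alpha-\tilde x\|\asymp\alpha^q$, and the following hold.*

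(1) *With the parameters (4.3) and any starting points,*

$$\|x^k-\tilde x\|=O(k^{-q}),\qquad\|y^k-\tilde x\|=O(k^{-p}).$$

(2) *With any nonincreasing $\alpha_k\to0$, any steps satisfying (4.1), and any starting points outside $\Pi$,*

$$\limsup_{k\to\infty}k^q\|x^k-\tilde x\|>0,\qquad\limsup_{k\to\infty}k^p\|y^k-\tilde x\|>0.$$

(3) *With any parameters satisfying (4.4) and any starting points,*

$$\|x^{k+1}-\tilde x\|\asymp\alpha_k^q,\qquad\|y^{k+1}-\tilde x\|\asymp\alpha_k^p.$$

*Proof.* Take the problem with regular paths constructed for Theorem 3.4. In the coordinates of Section 2, let $\Pi=\{x:x_N=0\}$. Since $N>m+2$, the set $C$ and the function $g$ are invariant under translation along the last axis. Hence

$$\tilde x_N=0,\qquad x^n_N=x^0_N\prod_{k<n}(1-\lambda_k), \tag{4.6}$$

and the same formula holds for $y_N^n$. The arguments below use only (4.1), (4.2), (4.6) and regularity of the path. It is therefore enough to treat Algorithm 4.1.

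(1) Regularity gives $\|x_{\alpha_{k+1}}-x_{\alpha_k}\|=O(k^{-1-q})$. By (4.2) and Lemma 4.3(1), $\|x^k-x_{\alpha_k}\|=O(k^{-q})$. Since $\|x_{\alpha_k}-\tilde x\|=O(k^{-q})$, the assertion follows.

(2) Put $e^k=x^k-\tilde x$ and $E_n=\sup_{k\ge n}\|e^k\|$. Suppose, to the contrary, that $E_n=o(n^{-q})$. Let $\pi(\alpha)=x_\alpha-\tilde x$ and

$$G(e,\alpha)=\|\pi(\alpha)-e\|-\|\pi(\alpha)\|.$$

Then $|G(e,\alpha)|\le\|e\|$. Choose $\bar\alpha$ so that the regularity estimates hold on $(0,\bar\alpha]$. For almost every such $\alpha$ with $\|e\|\le\frac12\|\pi(\alpha)\|$,

$$\Big|\frac{\partial G}{\partial\alpha}\Big|\le\Big\|\frac{\pi-e}{\|\pi-e\|}-\frac\pi{\|\pi\|}\Big\|\,\|\pi'\|\le\frac{2\|e\|\|\pi'\|}{\|\pi\|}\le\frac{K\|e\|}\alpha. \tag{4.7}$$

Fix $\sigma>0$. For large $n$ we have $\alpha_n\le\bar\alpha$, and $E_n\le\frac12\|\pi(\alpha)\|$ for all $\alpha\in[\sigma/n,\bar\alpha]$. For $j\ge0$ let

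$$I_j=\{k:\ n\le k<2n,\ \ 2^j\sigma/n\le\alpha_k<2^{j+1}\sigma/n\}.$$

Because $\alpha_k$ is nonincreasing, each nonempty $I_j$ consists of consecutive integers $k_1,\dots,k_2$. For $k\in I_j$, inequality (4.2) gives

$$G(e^k,\alpha_k)-G(e^{k+1},\alpha_k)\ge\lambda_k\|\pi(\alpha_k)-e^k\|\ge K^{-1}\lambda_k(2^j\sigma/n)^q.$$

The sum of the left sides over $I_j$ equals

$$G(e^{k_1},\alpha_{k_1})-G(e^{k_2+1},\alpha_{k_2})+\sum_{k=k_1+1}^{k_2}\big(G(e^k,\alpha_k)-G(e^k,\alpha_{k-1})\big).$$

By (4.7), this is at most $(2+K\ln2)E_n$. Therefore

$$\sum_{j\ge0}\sum_{k\in I_j}\lambda_k\le K\sigma^{-q}n^qE_n\sum_{j\ge0}2^{-jq}\longrightarrow0\qquad(n\to\infty).$$

The other indices in $[n,2n)$ have $\alpha_k<\sigma/n$. Their terms $\lambda_k$ add up to at most $2\sigma/L$, by (4.1). Since $\sigma$ is arbitrary, $\sum_{n\le k<2n}\lambda_k\to0$.

Summing over dyadic blocks gives $\sum_{k<n}\lambda_k=o(\ln n)$. As $\lambda_k<1$ and $\lambda_k\to0$, it follows that $\prod_{k<n}(1-\lambda_k)=n^{-o(1)}$. By (4.6), $\|e^n\|\ge|x_N^0|\,n^{-o(1)}$ with $x_N^0\ne0$. This contradicts $E_n=o(n^{-q})$.

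(3) The last condition in (4.4) gives first $\gamma_{k-1}/\gamma_k\to1$ and then $\alpha_{k-1}/\alpha_k=1+o(\lambda_k)$. By regularity, $\|x_{\alpha_k}-x_{\alpha_{k-1}}\|=o(\lambda_k\alpha_k^q)$. Put $D_k=\|x^k-x_{\alpha_{k-1}}\|/\alpha_{k-1}^q$. For large $k$, (4.2) yields

$$D_{k+1}\le(1-\lambda_k)(1+o(\lambda_k))D_k+o(\lambda_k)\le(1-\tfrac12\lambda_k)D_k+o(\lambda_k).$$

Lemma 4.3(2) gives $\|x^{k+1}-x_{\alpha_k}\|=o(\alpha_k^q)$. Since $\|x_{\alpha_k}-\tilde x\|\asymp\alpha_k^q$, the assertion follows. □

**Remark 4.6.** Let $N\ge5$. If $A$ is not exceptional and $0<p<1$, we may take $q=p/2$ in Theorem 4.5. Then Algorithm 4.2 attains $O(k^{-p})$, while no parameters allowed in part (2) improve the bound of Theorem 4.4 to $o(k^{-p/2})$. Exchanging $p$ and $q$ gives problems on which Algorithm 4.1 has the same advantage. For every $A\ne0$, including $A=I$, we may also take $p=1$ and any $q\in(\frac12,1)$.

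## 5 Conclusions

We have determined all pairs of positive convergence orders of the constrained and the penalized regularization of the SFP, for each nonzero matrix with at least four columns. The convergence theorems of Qu and Liu cannot be strengthened to preserve the rate of Xu's method. Half of the order of Xu's path always survives. For matrices that are not exceptional, nothing more can be guaranteed.

Two questions remain open here. For $N\le3$ the restrictions (1.5) are still necessary, but we have not determined for every matrix which pairs occur. Our lower bounds for the iterates cover nonincreasing regularization parameters with steps in the range (4.1), as well as all parameters admitted in [8]. They do not cover longer steps or arbitrary oscillating parameters.
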